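\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{{\mathbb N}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Q}{{\mathbb Q}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\Pol}{{\mathcal P}}
\newcommand{\W}{{\mathcal W}}
\newcommand{\Mac}{{\mathcal M}}
\newcommand{\OO}{{\mathcal O}}
\newcommand{\dist}{{\rm dist}}
\newcommand{\dbar}{\bar\partial}

\begin{document}

\title{A bicriteria approximation of the nearest consistent system in a fixed number of variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
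Let $f$ be a system of $N>n$ complex polynomials of degree at most $d$ in $n$ variables, with coefficient 2-norm at most one, all of whose coefficients may be perturbed. Suppose that $f$ is within $\varepsilon<1$ of a system with $k$ common roots, which are either isolated or have a Vandermonde matrix of rank $k$. For any $0<\theta<1$ we compute a system with at least $(\theta/Cn)^nk$ distinct common roots within distance $400(d+1)^{2n}\varepsilon^{1-\theta}$ of $f$, where $C$ is an absolute constant. The algorithm is deterministic, takes polynomial time for fixed $n$, and needs no starting point and no bound on separation or conditioning. We also show that if the Macaulay matrix of $f$ has $k$ singular values at most $\varepsilon$, then the same algorithm finds a system with at least $\theta k/(Cn)^n$ distinct common roots within distance $\theta^{-1}(d+1)^{Cn}\varepsilon^{(1-\theta)/(n+1)}$. In this second result no exponent above $1/(n+1)$ holds for all $d$, and the loss $n^n$ in the number of roots is necessary up to a factor $2^{O(n)}$.\\

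{\bf Keywords:} Overdetermined systems, nearest consistent system, Macaulay matrix, backward error, approximation algorithm
\end{abstract}

\section{Introduction}

An over-constrained polynomial system obtained from measurements usually has no solution, even when the exact system behind it has many. One then looks for a small change of the coefficients which restores the common roots. Ruatta, Sciabica and Szanto \cite{RSS} studied this task as an optimization problem. For dense polynomials it reads as follows:

\begin{problem}\label{prob1}
Given $k$ and polynomials $f=(f_1,\ldots,f_N)$ of degree at most $d$ in $n<N$ variables, find a system of the same format with $k$ distinct common roots which is as close to $f$ as possible in the coefficient 2-norm.
\end{problem}

For roots with a Vandermonde matrix of rank $k$, they reduced Problem \ref{prob1} to minimizing the norm of a generalized Weierstrass map over $k$-tuples of points, and they applied the Gauss-Newton method to this map. The resulting guarantee is local. General methods of global optimization take time exponential in $k$, and $k$ may be of the order of $d^n$.

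The usual alternative is to read off the number of roots from the numerical corank of a Macaulay matrix. A nearby system with $k$ roots does force $k$ small singular values. To justify the method in terms of backward error one needs a converse:

\begin{problem}\label{prob2}
Suppose that the Macaulay matrix of $f$ has $k$ singular values at most $\varepsilon$. Is $f$ close to a system with many common roots, and can one find such a system?
\end{problem}

We treat both problems with one algorithm, which takes polynomial time for each fixed $n$. In the following statements $\|f\|\le1$, $0<\varepsilon,\theta<1$, and $C$ is an absolute constant.

Our first main result is a bicriteria approximation for Problem \ref{prob1} (see Theorem \ref{main1}). Assume that some system within $\varepsilon$ of $f$ has $k$ common roots with a Vandermonde matrix of rank $k$, or $k$ isolated common roots counted with multiplicity. Then the algorithm returns a system $\hat f$ and $r$ distinct common roots of $\hat f$ such that
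\begin{equation}\label{intro1}
r\ge\Big(\frac{\theta}{Cn}\Big)^nk,\qquad \|f-\hat f\|\le400\,(d+1)^{2n}\,\varepsilon^{1-\theta}.
\end{equation}
Thus the error is almost linear in $\varepsilon$, and the fraction $r/k$ is bounded below independently of $k$, $d$, $N$ and $\varepsilon$. The roots may be clustered in any way. In the first case of the hypothesis they need not be isolated.

Our second main result answers Problem \ref{prob2} for the Macaulay matrix of degree $(n+1)d-n$ (see Theorem \ref{main2}). If $k$ of its singular values are at most $\varepsilon$, then the algorithm, with other parameters, achieves
\begin{equation}\label{intro2}
r\ge\frac{\theta k}{(Cn)^n},\qquad \|f-\hat f\|\le\theta^{-1}(d+1)^{Cn}\,\varepsilon^{(1-\theta)/(n+1)}.
\end{equation}
No gap in the singular values is required.

At the end of the paper we give two families of examples. The first shows that the fraction $r/k$ in (\ref{intro2}) cannot be made larger than $n(n+1)/n!$, and the same holds for (\ref{intro1}) when multiplicities are counted. The second shows that no exponent larger than $1/(n+1)$ is valid in (\ref{intro2}) for all $d$.

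We do not compute the exact optimum of Problem \ref{prob1}, and we do not claim that the computed roots are near those of the optimal system. Our results concern worst case complexity. The algorithm repeatedly searches all of $\C^n$ for one point, and we have not tried to make this search practical.

\subsection{Related work}

For $n=1$ and $N=2$, Problem \ref{prob1} is essentially the nearest GCD problem. Karmarkar and Lakshman \cite{KL} solve it in time polynomial in $d$ and exponential in $k$. Other global methods, for one common root, use sums of squares \cite{NDG} or subdivision \cite{CGMY}. For local methods see \cite{UM,NP}, and in several variables \cite{DS,RSS}. We know of no earlier polynomial time algorithm with a worst case guarantee of the form (\ref{intro1}) for $n\ge2$ and unbounded $k$.

Emiris, Galligo and Lombardi \cite{EGL} certify the degree of a univariate approximate GCD under a gap condition on singular values of subresultant matrices. In several variables, singular values are used in \cite{JRS} to count clusters of roots. Solvers based on Macaulay matrices are described in \cite{TV}, and their possible instability in \cite{GT}. The case $k=1$ of (\ref{intro2}) is a direct consequence of Skoda's division theorem \cite{Sk}, used much as in Brownawell's effective Nullstellensatz \cite{Br}. The new point is that the number of roots grows linearly with $k$ while the exponent stays fixed.

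Our iteration selects points by increasing a determinant, as is done for Leja and Fekete points \cite{BDSV} and in rank revealing factorizations \cite{GE}. The difficulty is to prove that it does not stop early. For this we use Berndtsson's convexity theorem \cite{Be}. Comparing a logarithmic Gram determinant with its tangent at a symmetric metric is an idea that appears in Berman's work \cite{Bm}. The algebraic models for our bounds are Lech's inequality between multiplicity and colength \cite{Le} and the Brian\c{c}on-Skoda theorem \cite{BS}. The factor $\theta^n$ has a counterpart in the asymptotics of Kolmogorov widths of holomorphic functions \cite{BN}, but here we need a bound which is uniform in all the data.

\subsection{Notations}

Throughout, $N>n\ge1$ and $d\ge1$. We denote by $\Pol_m$ the space of complex polynomials of total degree at most $m$ in $x=(x_1,\ldots,x_n)$, and we put $D=\dim\Pol_d\le(d+1)^n$. For a polynomial or a tuple of polynomials, $\|\cdot\|$ is the 2-norm of all the coefficients in the monomial basis. We write $|f(x)|^2=\sum_i|f_i(x)|^2$. The input is always a system $f\in\Pol_d^N$ with $\|f\|\le1$.

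A set $Z\subset\C^n$ of $r$ points is called {\bf independent} if its $r\times D$ Vandermonde matrix $V(Z)=(z^\alpha)_{z\in Z,|\alpha|\le d}$ has rank $r$. In this case $\W(Z)\in\Pol_d^N$ denotes the tuple of least norm which agrees with $f$ on $Z$. Its $i$-th coefficient vector is $V^*(VV^*)^{-1}(f_i(z))_{z\in Z}$, and $\W$ is the generalized Weierstrass map of \cite{RSS}. The nearest system vanishing on $Z$ is $f-\W(Z)$. Hence
$$
\dist_k(f):=\inf\{\|\W(Z)\|\;:\;Z\text{ independent},\ |Z|=k\}
$$
is the distance from $f$ to the systems with $k$ independent common roots. It is nondecreasing in $k$.

We denote by $\OO_\zeta$ the ring of holomorphic germs at $\zeta$. The multiplicity of an isolated common root $\zeta$ of $F$ is $\dim\OO_\zeta/(F)$. Integrals are with respect to Lebesgue measure, over the whole space unless a domain is shown. All constants implied by $O(\cdot)$ are absolute.

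\section{Exchange iteration}

In this section we describe the algorithm. First we introduce a weighted form of Lagrange interpolation. Then we define an iteration which inserts and deletes points, and we derive two properties of its output.

\subsection{Weighted Lagrange interpolation}

Let $\Delta=\{y\in\R_{\ge0}^n:y_1+\cdots+y_n\le d\}$. To each $y\in\Delta$ we attach the extra coordinate $y_0=d-y_1-\cdots-y_n$.

\begin{definition}
For $y\in\Delta$ let $w(y)=\prod_{i=0}^n(y_i+1)$. For $p=\sum p_\alpha x^\alpha\in\Pol_d$ define
$$
\|p\|_w^2=\sum_{|\alpha|\le d}\frac{|p_\alpha|^2}{w(\alpha)},\qquad h(x)=\sum_{|\alpha|\le d}w(\alpha)|x^\alpha|^2 .
$$
For a finite set $Z$ let $S_Z\subset\Pol_d$ be the space of polynomials vanishing on $Z$, and let $s_Z(x)=\sum_j|e_j(x)|^2$, where $(e_j)$ is a basis of $S_Z$ orthonormal for $\|\cdot\|_w$. Finally, let
$$
M(Z)=\Big(\sum_{|\alpha|\le d}w(\alpha)z^\alpha\overline{\zeta^\alpha}\Big)_{z,\zeta\in Z}.
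$$
\end{definition}

The purpose of the weights is to make the constant in Proposition \ref{frame} independent of $d$. They change norms only by a polynomial factor:
\begin{equation}\label{norms}
\|p\|_w\le\|p\|\le(d+1)^{(n+1)/2}\|p\|_w,\qquad |p(x)|^2\le\|p\|_w^2\,h(x).
\end{equation}

\begin{lemma}\label{lagrange}
Let $Z$ be an independent set of $r$ points.
\begin{enumerate}
\item[(i)] $h-s_Z=|e_1|^2+\cdots+|e_r|^2$ for some $e_j\in\Pol_d$ with $\|e_j\|_w=1$.
\item[(ii)] $\det M(Z\cup\{x\})=s_Z(x)\det M(Z)$ for $x\notin Z$.
\item[(iii)] For $z\in Z$ there is $L_z\in\Pol_d$ which equals $1$ at $z$, vanishes on $Z\setminus\{z\}$, and satisfies $\|L_z\|_w^2=1/s_{Z\setminus\{z\}}(z)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The number $h(x)$ is the squared norm of evaluation at $x$, as a functional on $(\Pol_d,\|\cdot\|_w)$, and $s_Z(x)$ is the squared norm of its restriction to $S_Z$. This gives (iii), and it gives (i) with an orthonormal basis of $S_Z^\perp$. Equivalently, $s_Z(x)$ is the squared distance from this functional to the span of the evaluations at $Z$. Their Gram matrix is $M(Z)$, so (ii) follows.
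\end{proof}

\subsection{The iteration}

\begin{definition}\label{iteration}
Let $0<\varepsilon<1$ and $\delta>\varepsilon$, and put
$$
R(x)=|f(x)|^2+\varepsilon^2h(x).
$$
The {\bf exchange iteration} with parameters $(\varepsilon,\delta)$ starts from $Z=\emptyset$ and repeats the following steps.
\begin{enumerate}
\item While some $z\in Z$ satisfies $\delta^2s_{Z\setminus\{z\}}(z)<R(z)$, delete $z$ from $Z$.
\item If $\delta^2s_Z(x)\le16R(x)$ for all $x\in\C^n$, return $Z$ and $\hat f=f-\W(Z)$. Otherwise insert into $Z$ a point $x$ with $\delta^2s_Z(x)\ge4R(x)$.
\end{enumerate}
\end{definition}

The gap between $4$ and $16$ leaves room for rounding (see Section \ref{complexity}). For $t>0$ we will use the function
$$
h_t=s_Z+t^2(h-s_Z).
$$

\begin{proposition}\label{output}
The exchange iteration stops after at most $D\log_2(\delta/\varepsilon)$ insertions. The returned set $Z$ is independent, $\hat f$ vanishes on it, and
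\begin{equation}\label{error}
\|f-\hat f\|\le(d+1)^{2n}\delta .
\end{equation}
Moreover, for $t=\varepsilon/\delta$ we have
\begin{equation}\label{certificate}
h_t\le17R/\delta^2\quad\text{on }\C^n.
\end{equation}
\end{proposition}

\begin{proof}
Let $\Psi(Z)=\det M(Z)\prod_{z\in Z}\big(\delta^2/R(z)\big)$, with $\Psi(\emptyset)=1$. By Lemma \ref{lagrange}(ii), a deletion increases $\Psi$ and an insertion multiplies it by at least $4$. In particular $Z$ stays independent, so $|Z|\le D$. Hadamard's inequality gives $\Psi(Z)\le\prod_z\big(\delta^2h(z)/R(z)\big)\le(\delta/\varepsilon)^{2D}$, which bounds the number of insertions.

At the end no deletion is possible, so $|f(z)|\,\|L_z\|_w\le\delta$ for all $z\in Z$. The tuple $\sum_zf(z)L_z$ agrees with $f$ on $Z$ and has weighted norm at most $D\delta$. Now (\ref{error}) follows from (\ref{norms}). Finally, the stopping condition gives $h_t\le s_Z+t^2h\le16R/\delta^2+\varepsilon^2h/\delta^2\le17R/\delta^2$.
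\end{proof}

\section{Counting the points}

By (\ref{certificate}), the function $h_t$ is small wherever $f$ is small. In this section we show that $h_t$ cannot be small on too large a set unless $Z$ has many points. The size of such a set will be measured by polynomials of higher degree.

\subsection{Weighted $L^2$ spaces}

Let $A$ be a real number such that $Ad$ is an integer and $Ad\ge n+1$. We put
$$
m=Ad-n-1,\qquad\|p\|_A^2=\int|p|^2h^{-A}.
$$
Since $h$ depends only on $|x_1|,\ldots,|x_n|$, the monomials are orthogonal for this norm. With $\langle x\rangle=\max(1,|x_1|,\ldots,|x_n|)$ we have
$$
\langle x\rangle^{2d}\le h(x)\le(d+1)^{2n+1}\langle x\rangle^{2d}.
$$
Hence an entire function has finite norm if and only if it lies in $\Pol_m$. Splitting $\C^n$ according to which of $1,|x_1|,\ldots,|x_n|$ is largest, we get for $|\beta|\le m$
$$
\int|x^\beta|^2\langle x\rangle^{-2(m+n+1)}=\frac{\pi^n(m+n+1)}{(m-|\beta|+1)\prod_{i=1}^n(\beta_i+1)} .
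$$
Therefore
\begin{equation}\label{equiv}
(d+1)^{-O(n^2)}\|p\|\le\|p\|_A\le(d+1)^{O(n^2)}\|p\|\qquad\text{if }p\in\Pol_m\text{ and }A\le n+2.
\end{equation}

We will need an estimate for the following quantity, which is a capacity in the sense of Gurvits \cite{Gu}. For $y\in\Delta$ let
$$
c(y)=\inf_{u_0,\ldots,u_n>0}\ \sum_{|\alpha|\le d}w(\alpha)\prod_{i=0}^nu_i^{\alpha_i-y_i}.
$$
It is symmetric in $y_0,\ldots,y_n$, and by homogeneity one may take $u_0=1$.

\begin{lemma}\label{capacity}
For all $y\in\Delta$ we have $\displaystyle 2^{-O(n)}\frac{w(y)^2}{d+1}\le c(y)\le2^{O(n)}\frac{w(y)^2}{d+1}$.
\end{lemma}

\begin{proof}
We may assume $y_0\ge y_1\ge\cdots\ge y_n$. For the upper bound take $u_0=1$ and $u_i=(y_i+1)/(y_i+2)$ for $i\ge1$. Then $u_i^{-y_i}\le e$ and $\sum_{j\ge0}(j+1)u_i^j=(y_i+2)^2$, so
$$
c(y)\le e^n(d+1)\prod_{i=1}^n(y_i+2)^2\le(4e)^n\frac{(d+1)\,w(y)^2}{(y_0+1)^2}.
$$
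It remains to use $y_0+1\ge(d+1)/(n+1)$.

For the lower bound assume first that $y$ is a lattice point. Consider the points $\alpha$ with coordinates $\alpha_i=y_i+j_i-j_{i+1}$ for $0\le i\le n$, where $j_0=j_{n+1}=0$ and $j_1,\ldots,j_n$ are integers with $|j_i|\le y_i/4$. These points are distinct, their mean is $y$, and their number is at least
$$
4^{-n}\prod_{i=1}^n(y_i+1)\ge4^{-n}\frac{w(y)}{d+1}.
$$
They satisfy $\alpha_i\ge y_i/2$, so they lie in $\Delta$ and $w(\alpha)\ge2^{-n-1}w(y)$. The inequality of arithmetic and geometric means, applied to the corresponding terms, gives $c(y)\ge2^{-3n-1}w(y)^2/(d+1)$.

A general $y$ is a convex combination of lattice points $y'\in\Delta$ with $y_i'\ge\lfloor y_i\rfloor$ for $0\le i\le n$. These satisfy $w(y')\ge2^{-n-1}w(y)$. The function $\log c$ is concave, being an infimum of affine functions, so the lower bound extends to $y$.
\end{proof}

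\begin{proposition}\label{frame}
Let $A\ge2$, let $(b_j)$ be an orthonormal basis of $(\Pol_m,\|\cdot\|_A)$, and put $B=h^{-A}\sum_j|b_j|^2$. There is an absolute constant $C_0$ such that
$$
\int\frac{|p|^2}{h}\,B\le(C_0A)^n\|p\|_w^2\qquad\text{for all }p\in\Pol_d.
$$
\end{proposition}

\begin{proof}
The function $B$ does not depend on the basis, so we use normalized monomials. Then both sides are diagonal in the monomial basis, and it suffices to bound $\mu_\alpha=w(\alpha)\int|x^\alpha|^2B/h$.

Use the coordinates $\xi_i=\log|x_i|^2$, in which $\Phi(\xi)=\log h$ is convex. To a monomial $x^\beta\in\Pol_m$ associate the point $a=(\beta+(1,\ldots,1))/A$. It lies in the interior of $\Delta$, and $a_0,\ldots,a_n$ are positive integer multiples of $1/A$. The convex function
$$
g_a(\xi)=\Phi(\xi)-a\cdot\xi-\log c(a)
$$
attains its minimum, which is $0$. After integration over the angles we have
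$$
\mu_\alpha=w(\alpha)\sum_a\frac{\int e^{\alpha\cdot\xi-\Phi}e^{-Ag_a}\,d\xi}{\int e^{-Ag_a}\,d\xi}.
$$
With $y=(a+\alpha)/2$, the definition of $c(y)$ gives
$$
e^{\alpha\cdot\xi-\Phi}=\big(e^{y\cdot\xi-\Phi}\big)^2e^{\Phi-a\cdot\xi}\le\frac{c(a)}{c(y)^2}\,e^{g_a}.
$$
Translate the minimum of $g_a$ to the origin. Convexity gives $Ag_a(\frac{A-1}A\xi)\le(A-1)g_a(\xi)$, and hence $\int e^{-(A-1)g_a}\le2^n\int e^{-Ag_a}$. Using Lemma \ref{capacity} and $y_i+1=(a_i+\alpha_i+2)/2$, we obtain
$$
\mu_\alpha\le2^n\sum_a\frac{w(\alpha)c(a)}{c(y)^2}\le2^{O(n)}(d+1)\sum_a\prod_{i=0}^n\frac{\alpha_i+1}{(a_i+\alpha_i+2)^2}.
$$
Choose $l$ such that $\alpha_l$ is the largest of $\alpha_0,\ldots,\alpha_n$. The factor with $i=l$ is at most $1/(\alpha_l+1)\le(n+1)/(d+1)$. The point $a$ is determined by its other $n$ coordinates, and each of them contributes a sum at most
$$
\sum_{j\ge1}\frac{\alpha_i+1}{(j/A+\alpha_i+2)^2}\le A .
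$$
Thus $\mu_\alpha\le2^{O(n)}A^n$.
\end{proof}

\subsection{A determinant inequality}

We use the following theorem of Berndtsson \cite[Theorem 1.2]{Be}. Let $X\to Y$ be a proper holomorphic submersion with $X$ K\"ahler, and let $L$ be a line bundle on $X$ with a smooth metric of semipositive curvature. Then the vector bundle with fibers $H^0(X_t,L\otimes K_{X_t})$ and the $L^2$ metric is semipositive in the sense of Nakano. In particular, if $G$ is the Gram matrix of a holomorphic frame, then $-\log\det G$ is plurisubharmonic.

The next proposition is the main result of the section.

\begin{proposition}\label{count}
Let $Z$ be an independent set of $r$ points, and let $A\ge2$, $0<t<1$ and $\gamma>0$. Assume that there is a subspace $E\subset\Pol_m$ of dimension at least $k$ such that
\begin{equation}\label{large}
\|p\|_A^2\le t^\gamma\int|p|^2h_t^{-A}\qquad\text{for all }p\in E.
\end{equation}
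Then $\gamma k\le2A\,(C_0A)^n\,r$.
\end{proposition}

\begin{proof}
For $\tau\in\C^*$ let $G(\tau)$ be the Gram matrix of the basis $(b_j)$ for the weight $h_{|\tau|}^{-A}$. Then $G(1)=I$, and $G(t)\succeq I$ because $h_t\le h$. By (\ref{large}), at least $k$ eigenvalues of $G(t)$ are at least $t^{-\gamma}$. Hence
\begin{equation}\label{lower}
\log\det G(t)\ge\gamma k\log(1/t).
\end{equation}

Take orthonormal bases of $S_Z$ and $S_Z^\perp$, and multiply the second one by $\tau$. This gives holomorphic sections of $\OO(d)$ on $X=\PP^n\times\C^*$ without common zeros, and $h_{|\tau|}$ is the sum of their squared moduli. So $A\log h_{|\tau|}$ defines a smooth semipositive metric on $L=\OO(Ad)$. The sections of $L\otimes K_{\PP^n}$ are the forms $p\,dx_1\wedge\cdots\wedge dx_n$ with $p\in\Pol_m$. By Berndtsson's theorem, $-\log\det G$ is subharmonic on $\C^*$. It depends only on $|\tau|$, so $\log\det G(e^u)$ is a concave function of $u\in\R$.

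The derivative of this function at $u=0$ is $-2A\int(h-s_Z)B/h$. A concave function lies below its tangent, so Lemma \ref{lagrange}(i) and Proposition \ref{frame} give
$$
\log\det G(t)\le2A\log(1/t)\int\frac{h-s_Z}h\,B\le2A\,(C_0A)^n\,r\log(1/t).
$$
Comparison with (\ref{lower}) proves the claim.
\end{proof}

\section{Nearly consistent systems}

In this section we prove (\ref{intro1}). From a nearby system $F$ with $k$ roots we construct a space $E$ as in Proposition \ref{count}. We need two classical $L^2$ estimates.

\medskip\noindent
{\bf H\"ormander's estimate} (\cite{Ho,De}; for this formulation see \cite{Bl}). {\it Let $\varphi$ be plurisubharmonic on $\C^n$. Let $\omega$ be a smooth $\dbar$-closed $(0,1)$-form with $i\,\bar\omega\wedge\omega\le H\,i\partial\dbar\varphi$, where $H\ge0$ is locally bounded. Then $\dbar u=\omega$ has a solution with $\int|u|^2e^{-\varphi}\le\int He^{-\varphi}$.}

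\medskip\noindent
{\bf Skoda's division theorem} (\cite[Th\'eor\`eme 1]{Sk}). {\it Let $\psi$ be plurisubharmonic on a pseudoconvex domain $\Omega\subset\C^n$, let $\Gamma=(\Gamma_j)$ be a tuple of more than $n$ holomorphic functions, and let $\kappa>0$. Let $u$ be a holomorphic function for which the right side below is finite. Then $u=\sum_jg_j\Gamma_j$ with holomorphic $g_j$ such that}
$$
\int_\Omega|g|^2|\Gamma|^{-2(n+\kappa)}e^{-\psi}\le\Big(1+\frac n\kappa\Big)\int_\Omega|u|^2|\Gamma|^{-2(n+1+\kappa)}e^{-\psi}.
$$

\begin{definition}\label{consistent}
A system $F\in\Pol_d^N$ is {\bf $k$-consistent} if it vanishes on an independent set of $k$ points, or if its isolated common roots in $\C^n$ have total multiplicity at least $k$.
\end{definition}

The next lemma follows from the standard method of cutting off a function and correcting it with H\"ormander's estimate.

\begin{lemma}\label{cutoff}
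Let $F$ be $k$-consistent with $\|F\|\le2$. Let $0<\varepsilon<1$, $A\ge n+3$ and $K=\{x:|F(x)|^2\le\varepsilon^2h(x)\}$. There is a subspace $E\subset\Pol_m$ of dimension at least $k$ such that
\begin{equation}\label{concentration}
\|p\|_A^2\le(40/\varepsilon^2)^{n+3}\int_K|p|^2h^{-A}\qquad\text{for all }p\in E.
\end{equation}
\end{lemma}

\begin{proof}
Note that $m\ge d$. If $F=0$ then $K=\C^n$ and $k\le D$, and we take $E=\Pol_m$. So assume $F\ne0$. Let $J$ be the space of $p\in\Pol_m$ which belong to $(F)\OO_\zeta$ at every common root $\zeta$, and let $E$ be its orthogonal complement for $\|\cdot\|_A$.

Put $U_1=|F|^2$, $U_2=\varepsilon^2h$, $\lambda=U_1/(U_1+U_2)$ and
$$
\varphi=\log(U_1+U_2)+(n+2)\log U_1+(A-n-3)\log h .
$$
Each of the three terms is plurisubharmonic. Where $U_1>0$, a direct computation gives
$$
i\partial\dbar\log(U_1+U_2)=\lambda\,i\partial\dbar\log U_1+(1-\lambda)\,i\partial\dbar\log U_2+\frac{i\,\partial\lambda\wedge\dbar\lambda}{\lambda(1-\lambda)},
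$$
and hence $i\,\partial\lambda\wedge\dbar\lambda\le\frac14\,i\partial\dbar\varphi$.

Choose a smooth $\chi:[0,1]\to[0,1]$ with $\chi=1$ on $[0,1/5]$, $\chi=0$ on $[1/2,1]$ and $|\chi'|\le4$. For $p\in E$ apply H\"ormander's estimate to $\omega=\dbar(\chi(\lambda)p)$. We may take $H=4|p|^2$ on the set $\{U_2/4\le U_1\le U_2\}\subset K$, and $H=0$ elsewhere. On this set $e^{-\varphi}\le(4/\varepsilon^2)^{n+3}h^{-A}$. On all of $\C^n$ we have $U_1+U_2\le5h$, so $e^{-\varphi}\ge5^{-n-3}h^{-A}$. The solution $u$ therefore satisfies
$$
\int|u|^2h^{-A}\le4\,(20/\varepsilon^2)^{n+3}\int_K|p|^2h^{-A}.
$$
The function $q=\chi(\lambda)p-u$ is entire, and $\|q\|_A^2$ is at most the right side of (\ref{concentration}). In particular $q\in\Pol_m$.

Near a common root $\zeta$ we have $u=p-q$, and $|u|^2|F|^{-2(n+2)}$ is integrable there. Skoda's theorem on a small ball, with $\kappa=1$, gives $p-q\in(F)\OO_\zeta$. Thus $p-q\in J$. Since $p\perp J$ we get $\|p\|_A\le\|q\|_A$, which proves (\ref{concentration}).

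It remains to show that $J$ has codimension at least $k$. This is clear if $F$ vanishes on $k$ independent points, because $m\ge d$. In the other case, prescribe a class in $\OO_\zeta/(F)$ at each isolated root $\zeta$. Represent these classes by a holomorphic function $p$ near a union of disjoint closed balls, each centered at one isolated root and containing no other root. Repeat the construction with $\varepsilon$ replaced by a number so small that $\lambda>1/2$ on the boundaries of the balls, and extend $\chi(\lambda)p$ by zero outside the balls. This function is smooth and has compact support, so all the integrals are finite. We obtain $q\in\Pol_m$ with the prescribed classes. Hence $\Pol_m/J$ maps onto a space of dimension at least $k$.
\end{proof}

We can now prove the first main result of the paper.

\begin{theorem}\label{main1}
There is an absolute constant $C$ with the following property. Let $f\in\Pol_d^N$ with $\|f\|\le1$, and let $0<\varepsilon,\theta<1$. Run the exchange iteration with parameters $(\varepsilon,\delta)$, where $200\,\varepsilon^{1-\theta}\le\delta\le400\,\varepsilon^{1-\theta}$. It returns a system $\hat f\in\Pol_d^N$ and $r$ independent common roots of $\hat f$, with
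$$
\|f-\hat f\|\le400\,(d+1)^{2n}\varepsilon^{1-\theta}.
$$
If $\|f-F\|\le\varepsilon$ for some $k$-consistent system $F$, then
$$
r\ge\Big(\frac\theta{Cn}\Big)^nk .
$$
\end{theorem}

\begin{proof}
The bound on $\|f-\hat f\|$ is (\ref{error}). Let $t=\varepsilon/\delta$ and $A=\lceil(n+4)/\theta\rceil$, and take $K$ and $E$ from Lemma \ref{cutoff}. On $K$ we have $|f|\le|F|+|f-F|\le2\varepsilon\sqrt h$, so $R\le5\varepsilon^2h$. By (\ref{certificate}) it follows that $h_t\le85t^2h$ on $K$. Thus for $p\in E$
$$
\|p\|_A^2\le(40/\varepsilon^2)^{n+3}(85t^2)^A\int|p|^2h_t^{-A}.
$$
We have $200t\le\varepsilon^\theta<1$ and $1/\theta\le A/(n+4)$, so $\varepsilon\ge(200t)^{A/(n+4)}$. Since $(n+3)/(n+4)\ge4/5$ and $200^{8/5}>40\cdot85$, we get
$$
(40/\varepsilon^2)^{n+3}(85t^2)^A\le\Big(\frac{40\cdot85}{200^{8/5}}\Big)^At^{2A/(n+4)}\le t^{2A/(n+4)} .
$$
Proposition \ref{count} with $\gamma=2A/(n+4)$ gives $k\le(n+4)(C_0A)^nr$. The claim follows from $A\le6n/\theta$.
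\end{proof}

The iteration does not use $k$, so its output is also a certificate: no system within $\varepsilon$ of $f$ is $k$-consistent with $k>(Cn/\theta)^nr$. The choice $\theta=1/\log_2(1/\varepsilon)$ gives an error which is linear in $\varepsilon$:

\begin{corollary}
If $f$ is within $\varepsilon<1/2$ of a $k$-consistent system, then the exchange iteration with $\delta=400\,\varepsilon$ returns a system within $800(d+1)^{2n}\varepsilon$ of $f$ with at least $k/(Cn\log_2(1/\varepsilon))^n$ independent common roots.
\end{corollary}

\begin{remark}
No roots are lost if their Vandermonde matrix is well conditioned. Suppose that $\|f-F\|\le\varepsilon$, that $F$ vanishes at $\zeta_1,\ldots,\zeta_k$, and that their Vandermonde matrix $V$, with rows scaled to length one, satisfies $VV^*\succeq\nu^2I$ with $\nu>0$. Then $\delta=6(d+1)^{2n}\varepsilon/\nu$ gives $r\ge k$. Indeed, if $r<k$ then some $p\in S_Z$ with $\|p\|=1$ satisfies $\|Vp\|\ge\nu$. But $|p(\zeta_j)|^2\le s_Z(\zeta_j)\le32t^2h(\zeta_j)$, so $\|Vp\|^2\le32k(d+1)^{n+1}t^2<\nu^2$.
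\end{remark}

\section{Singular values of the Macaulay matrix}

In this section we prove (\ref{intro2}). Here the existence of a nearby consistent system is part of the conclusion, and the space $E$ will be spanned by singular vectors.

\begin{definition}
Let $m_0=(n+1)d-n$. The {\bf Macaulay matrix} $\Mac_f$ is the matrix, in the monomial bases, of the map
$$
\Pol_{m_0-d}^N\to\Pol_{m_0},\qquad(g_1,\ldots,g_N)\mapsto g_1f_1+\cdots+g_Nf_N .
$$
We denote by $\sigma_1(f)\le\sigma_2(f)\le\cdots$ the square roots of the eigenvalues of $\Mac_f\Mac_f^*$, in increasing order.
\end{definition}

The next theorem is the second main result of the paper.

\begin{theorem}\label{main2}
There are absolute constants $C$ and $C_1$ with the following property. Let $f\in\Pol_d^N$ with $\|f\|\le1$, let $0<\varepsilon,\theta<1$, and assume that $\sigma_k(f)\le\varepsilon$. Put
$$
\delta_0=\theta^{-1}(d+1)^{C_1n}\varepsilon^{(1-\theta)/(n+1)}.
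$$
For $\delta_0\le\delta\le2\delta_0$, the exchange iteration with parameters $(\varepsilon,\delta)$ returns a system $\hat f\in\Pol_d^N$ and $r$ independent common roots of $\hat f$, where
$$
r\ge\frac{\theta k}{(Cn)^n},\qquad\|f-\hat f\|\le\theta^{-1}(d+1)^{Cn}\varepsilon^{(1-\theta)/(n+1)} .
$$
\end{theorem}

\begin{proof}
Take $A=n+1+1/d$, so that $m=m_0$. Put $\kappa=\theta/(2d)$ and $t=\varepsilon/\delta$. By assumption there is a $k$-dimensional space $E\subset\Pol_{m_0}$ on which $\|\Mac_f^*p\|\le\varepsilon\|p\|$.

Let $p\in E$. We apply Skoda's theorem on $\C^n$ with $\psi=(1/d-\kappa)\log h$. For $\Gamma$ we take the $f_i$ together with the polynomials $\varepsilon\sqrt{w(\alpha)}\,x^\alpha$, $|\alpha|\le d$, so that $|\Gamma|^2=R$. By (\ref{certificate}) and $h\ge h_t$,
$$
I:=\int|p|^2R^{-(n+1+\kappa)}h^{-(1/d-\kappa)}\le(17/\delta^2)^{n+1+\kappa}\int|p|^2h_t^{-A}<\infty .
$$
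We obtain a tuple $g=(g_i,g_\alpha)$ of entire functions with
\begin{equation}\label{division}
p=\sum_ig_if_i+\varepsilon\sum_\alpha\sqrt{w(\alpha)}\,x^\alpha g_\alpha .
\end{equation}
Since $R\le2h$, Skoda's bound implies
$$
\int|g|^2h^{-(A-1)}\le2^{n+1}(1+n/\kappa)\,I .
$$
So all components of $g$ are polynomials of degree at most $(A-1)d-n-1=m_0-d$.

Now take the inner product of (\ref{division}) with $p$ in the monomial basis. The first sum contributes at most $\|g\|\,\|\Mac_f^*p\|\le\varepsilon\|g\|\,\|p\|$. The second contributes at most $\varepsilon\big(\sum_\alpha w(\alpha)\big)^{1/2}\|g\|\,\|p\|$. Hence $\|p\|\le(d+1)^{O(n)}\varepsilon\|g\|$. We combine these estimates, using (\ref{equiv}) for $A$ and for $A-1$. For an absolute constant $C_1$, which does not depend on $\delta$, we find
\begin{equation}\label{combined}
\|p\|_A^2\le\theta^{-1}(d+1)^{C_1n^2}\varepsilon^2\delta^{-2(n+1+\kappa)}\int|p|^2h_t^{-A}.
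\end{equation}
This is the constant $C_1$ of the statement.

The exponent $2(n+1+\kappa)-\theta$ lies between $2n+1$ and $2n+2$. Therefore $\delta\ge\delta_0$ gives
$$
\delta^{2(n+1+\kappa)-\theta}\ge\theta^{-1}(d+1)^{C_1n^2}\varepsilon^{2-2\theta}\ge\theta^{-1}(d+1)^{C_1n^2}\varepsilon^{2-\theta}.
$$
So the factor before the integral in (\ref{combined}) is at most $(\varepsilon/\delta)^\theta=t^\theta$. Proposition \ref{count} gives $\theta k\le2A(C_0A)^nr$, and $A\le n+2$. The bound on $\|f-\hat f\|$ follows from (\ref{error}).
\end{proof}

As a consequence, the singular values of $\Mac_f$ bound the distances of \cite{RSS} from both sides.

\begin{corollary}\label{twosided}
Let $\|f\|\le1$, $\sigma_k(f)<1$, $0<\theta<1$ and $r=\lceil\theta k/(Cn)^n\rceil$. Then
$$
\dist_k(f)\ge(d+1)^{-n/2}\sigma_k(f),\qquad\dist_r(f)\le\theta^{-1}(d+1)^{Cn}\sigma_k(f)^{(1-\theta)/(n+1)} .
$$
\end{corollary}

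\begin{proof}
The first inequality is the usual perturbation bound. If $F$ has $k$ independent common roots, then $\sigma_k(F)=0$ because $m_0\ge d$, and the operator norm of $\Mac_f-\Mac_F$ is at most $\sqrt D\,\|f-F\|$. For the second, let $\varepsilon$ decrease to $\sigma_k(f)$ in Theorem \ref{main2}.
\end{proof}

\section{Algorithmic complexity}\label{complexity}

In this section the coefficients of $f$ lie in $\Q(i)$, and $\varepsilon$ and $\delta$ are rational. Theorems \ref{main1} and \ref{main2} prescribe $\delta$ only up to a factor $2$, so for rational $\theta$ a suitable value can be computed in polynomial time.

\begin{proposition}
For fixed $n$, the exchange iteration can be carried out deterministically with a number of bit operations polynomial in $N$, $d$ and the bit size of $f$, $\varepsilon$ and $\delta$. The coordinates of the returned points and the coefficients of $\hat f$ lie in $\Q(i)$, and the points are exact roots of $\hat f$.
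\end{proposition}

\begin{proof}
By Proposition \ref{output} there are polynomially many insertions, and there are no more deletions than insertions. We have to implement Step 2 so that the size of the new point does not depend on the earlier points.

Pass to homogeneous coordinates $y\in\C^{n+1}$, and let $v(y)$ be the vector of the monomials of degree $d$, multiplied by $\sqrt{w(\alpha)}$. Then $\sqrt{s_Z}$ and $\sqrt R$ are seminorms of $v(y)$, with
$$
\sqrt{s_Z}\le|v|,\qquad\varepsilon|v|\le\sqrt R\le\sqrt2\,|v| .
$$
Cover $\PP^n$ by the $n+1$ cubes given by $y_j=1$ and $|{\rm Re}\,y_i|,|{\rm Im}\,y_i|\le1$ for $i\ne j$. On each cube $|v|\ge1$, and $v$ has Lipschitz constant $2^{O(nd)}$.

The condition $\delta^2s_Z>16R$ is open, so it holds somewhere in $\C^n$ if and only if it holds somewhere in one of the cubes. On a cube it is a polynomial inequality of degree at most $2d$ in $2n$ real variables. Its coefficients are rational, and they can be computed from Lemma \ref{lagrange}(ii). For fixed $n$, its solvability in a rational box can be decided in polynomial time \cite{Re}.

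If there is a solution, repeated bisection finds a dyadic cube of side $2^{-b}$ containing a solution $y$. Let $y'$ be its center. For a suitable $b=O\big(nd+\log((\delta+6)/\varepsilon)\big)$ we have $|v(y)-v(y')|\le2\varepsilon/(\delta+6)$, and hence
$$
\delta\sqrt{s_Z(y')}\ge4\sqrt{R(y')}-(\delta+4\sqrt2)\,|v(y)-v(y')|\ge4\sqrt{R(y')}-2\varepsilon\ge2\sqrt{R(y')} .
$$
All coordinates of $y'$ are nonzero, so we may insert $x=(y_1',\ldots,y_n')/y_0'$. Its coordinates have $O(b)$ bits, whatever $Z$ is. The remaining operations, including the computation of $\W(Z)$, are exact linear algebra with matrices of size at most $D$ whose entries have polynomial bit size.
\end{proof}

\section{Extremal examples}

\subsection{The number of roots}

The first example is a dimension count in the spirit of Iarrobino's construction of non-smoothable schemes \cite{Ia}.

\begin{proposition}
Let $s\ge1$, $\ell=\binom{s+n-1}n$ and $d\ge(n+1)\ell$. There is a system $f\in\Pol_d^{n+1}$ with an isolated root of multiplicity $k\ge s^n/n$ and with $\sigma_k(f)=0$, such that every system in some neighborhood of $f$ has at most $(n+1)\ell$ distinct common roots.
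\end{proposition}

\begin{proof}
Let $T$ be the span of the monomials of degrees $s,\ldots,d$. It has codimension $\ell$ in $\Pol_d$. Take a generic $f\in T^{n+1}$. The parts of degree $s$ of $f_1,\ldots,f_n$ form a regular sequence. So $\OO_0/(f_1,\ldots,f_n)$ has dimension $s^n$, and all germs of order greater than $n(s-1)$ vanish in it. In particular $f_{n+1}^n$ vanishes in it. Multiplication by $f_{n+1}$ is therefore nilpotent with Jordan blocks of size at most $n$, and its cokernel $\OO_0/(f)$ has dimension $k\ge s^n/n$. The map $\Pol_{m_0}\to\OO_0/(f)$ is onto and kills the image of $\Mac_f$, so $\sigma_k(f)=0$.

Let $r=(n+1)\ell+1$. Since $d\ge r-1$, every set $Z$ of $r$ distinct points is independent. Let $Y$ be the Zariski closure of the set of all the corresponding spaces $S_Z$ in the Grassmannian of subspaces of codimension $r$ in $\Pol_d$. Then $Y$ is compact and $\dim Y\le nr$. If $f$ is a limit of systems with $r$ distinct roots, then all the $f_i$ lie in one space $S\in Y$. We have $\dim(S\cap T)\le\dim S=\dim T+\ell-r$. So the systems in $T^{n+1}$ with this property form a variety of dimension at most
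$$
nr+(n+1)(\dim T+\ell-r)=\dim T^{n+1}-1,
$$
which does not contain a generic $f$.
\end{proof}

As $s\to\infty$, the ratio $(n+1)\ell/(s^n/n)$ tends to $n(n+1)/n!$. Scaling $f$ to norm one and letting $\varepsilon\to0$, we see that for fixed $\theta$ the factor $n^{-n}$ in Theorems \ref{main1} and \ref{main2} is optimal up to $2^{O(n)}$. This example uses a multiple root. It does not show that an efficient algorithm must lose roots when the nearby system has $k$ distinct ones.

\subsection{The exponent}

The second example adapts the standard example for the Brian\c{c}on-Skoda theorem.

\begin{proposition}
For $0<\tau<1$ let $f=\big(x_1^d,\ldots,x_n^d,(\tau-x_1-\cdots-x_n)^d\big)$. Then
$$
\dist_1(f)\ge D^{-1/2}\Big(\frac\tau{2n}\Big)^d,\qquad\sigma_1(f)\le\tau^{(n+1)d-n}.
$$
\end{proposition}

\begin{proof}
We have $\|\W(\{x\})\|\ge|f(x)|/(\sqrt D\,\langle x\rangle^d)$. If $\max_i|x_i|\ge\tau/(2n)$, the first $n$ polynomials give $|f(x)|\ge(\tau/(2n))^d\langle x\rangle^d$. Otherwise $\langle x\rangle=1$ and the last polynomial has modulus at least $(\tau/2)^d$. This proves the first inequality.

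For $p\in\Pol_{m_0}$, let $\Lambda(p)$ be $\tau^{m_0}$ times the coefficient of $(x_1\cdots x_n)^{d-1}$ in the Taylor series of $p/f_{n+1}$ at the origin. Since $m_0=d+n(d-1)$, the number $\Lambda(1)$ is a positive integer, so $\|\Lambda\|\ge1$. The functional $\Lambda$ vanishes on the multiples of each $x_i^d$, and $\Lambda(gf_{n+1})$ is $\tau^{m_0}$ times one coefficient of $g$. Hence $\|\Lambda\circ\Mac_f\|\le\tau^{m_0}\|\Lambda\|$, which proves the second inequality.
\end{proof}

These systems have norm at most one after scaling by a constant depending only on $n$ and $d$. Letting $\tau\to0$, we see that an inequality $\dist_1(f)\le C(n,d)\,\sigma_1(f)^\gamma$ requires $\gamma\le d/((n+1)d-n)$. This bound tends to $1/(n+1)$ as $d\to\infty$, while Corollary \ref{twosided} gives every positive exponent below $1/(n+1)$.

\end{document}
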